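# An $(nr)^{1-o(1)}$ lower bound for monotone Subset-sum recursions

Claude

*Autonomous unpublished manuscript*

## – and an $\Omega(n^2r)$ bound for pure knapsack recursions

**Abstract**

For $n$ items of weight at most $r$, Bellman's recursion takes $O(nc)\le O(n^2r)$ steps, where $c$ is the capacity. Pisinger's balancing lowers this to $O(nr)$ for the Subset-sum Problem. We prove two unconditional lower bounds for *oblivious* recursions. These are circuits laid out from the weights and the capacity, whose input is either the set of items present or the profits.

First, for fixed $\delta>0$ and $r^\delta\le n\le r$, a Subset-sum recursion needs $(nr)^{1-o(1)}$ steps in the worst case, even if it may use arbitrary nondecreasing real functions of two arguments. Second, for $C\log r\le n\le r$ with $C$ an absolute constant, a $(\max,+)$ recursion for the 0-1 Knapsack Problem needs $\Omega(n^2r)$ steps in the worst case. So does an AND/OR recursion for the Subset-sum Problem whose conjunctions join disjoint sets of items. In these two models Bellman's bound is optimal up to a constant factor, and the saving made by balancing is impossible. We also show that monotone circuits for Boolean convolution of length $n$ need $n^{2-o(1)}$ AND gates.

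**Keywords:** Knapsack Problem, Dynamic Programming, Monotone Circuits, Lower Bounds.

## 1 Introduction

The 0-1 Knapsack Problem (KP) with positive integer profits $p_j$, weights $w_j\le r$ and capacity $c$ is

$$\begin{aligned}\text{maximize}\quad & z=\sum_{j=1}^n p_jx_j\\ \text{subject to}\quad&\sum_{j=1}^n w_jx_j\le c,\qquad x\in\{0,1\}^n.\end{aligned}\tag{1}$$

We identify $x$ with a set of items, and call it an *exact filling* if its weight $w(x)$ equals $c$. In decision form, the Subset-sum Problem (SSP) asks whether an exact filling exists.

Bellman [5] solved both problems in $O(nc)$ steps, which may be of order $n^2r$. Pisinger [20] obtained $O(nr)$ for SSP by *balancing*: he starts from the greedy *break solution* and visits only weight sums within $r$ of the capacity. This raises two questions. Can dynamic programming go below $nr$? And could a fixed recursion make the same saving, without first inspecting the data?

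Outside dynamic programming, both problems admit faster algorithms. Using fast Fourier transforms, SSP is solvable in time $\tilde O(n+c)$ [7], and even in time $O(n+r^{1+o(1)})$ [8, 15]. The conditional bound of Abboud et al. [1] concerns the factor $c$ only. The quadratic barrier for KP [10, 18] rested on the hardness of $(\min,+)$-convolution, and it has now been broken [25].

Unconditional bounds for restricted algorithms go back to Chvátal [9]. The closest to ours is due to Jukna [16], who showed that *incremental* programs need about $nc$ subproblems. Such programs extend a partial solution by one item at a time, and their weights may be as large as $c$. Lower bounds for the knapsack polytope [4, 21, 26] apply to $(\max,+)$ recursions, but they use very large weights and do not determine the exponents of $n$ and $r$.

We answer both questions for oblivious recursions, under the following restrictions.

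- For $r^\delta\le n\le r$, *monotone* recursions for SSP need $nr\,2^{-O((\log r)^{2/3})}$ steps (Theorem 1). The hard instances have $c<r$, so the bound is almost tight. They all have the same break solution.
- For $n\le r$, *pure* recursions need $\Omega(nc)$ steps at every order of capacity from a large constant times $r\log r$ to a small constant times $nr$ (Theorem 2). At the upper end this is $\Omega(n^2r)$, a factor $n$ above Pisinger's bound.

The first proof follows the approximation method of Razborov [23] and Alon and Boppana [2], as extended to real values by Pudlák [22]. It uses a variant of Rossman's robust sunflowers [24], found by a restriction argument in the style of [11]. The ingredients added here are negative instances defined by random linear maps, and a sunflower argument for linear forms which loses only a factor $r^{o(1)}$. The second proof combines the parse trees of Jerrum and Snir [14] with a covering lemma of Linial and Radhakrishnan [19]. Related covering arguments have been applied to multilinear circuits [3].

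Section 2 defines the models, and Sections 3 and 4 prove the two bounds. Section 5 treats other knapsack variants, approximation and convolution.

## 2 Oblivious recursions

Fix the weights and the capacity. For KP the input is the profit vector. For SSP it is a vector $y\in\{0,1\}^n$ marking the items that are present, and $y$ is a yes-instance if it contains an exact filling.

**Definition 1** A *monotone recursion* is a fixed finite sequence of states. Each state is one of the following:

- an input or a real constant;
- the maximum of any number of earlier states;
- a *transition* $f(\alpha,\beta)$, where $\alpha,\beta$ are earlier states and $f:\mathbb R^2\to\mathbb R$ is nondecreasing in each argument.

Each transition may have its own function $f$. The recursion *decides* SSP if its last state is at least 1 exactly on the yes-instances. It *solves* KP if its last state equals the optimum of (1) for all positive integer profits.

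These are the monotone real circuits of [22]. We count only transitions, so maxima are free.

**Definition 2** A recursion for KP is *pure* if all its transitions are additions. A recursion for SSP is *pure* if it has no constants and every transition is the minimum of two states computed from disjoint sets of inputs.

Pure recursions for KP are also called tropical circuits [17]. Bellman's recursion for SSP,

$$z_j(\mu)=\max\{z_{j-1}(\mu),\ \min\{z_{j-1}(\mu-w_j),\,y_j\}\},\tag{2}$$

is pure once its constant states are eliminated, and it has at most $nc$ transitions. The same holds for its KP version. Definition 2 also allows tables to be merged, as in the partitioning technique of Horowitz and Sahni [13]. Pisinger's algorithm is not oblivious, since its break item and the range of its innermost loop depend on the data.

Logarithms are to base 2.

## 3 A monotone lower bound for the Subset-sum problem

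Fix $0<\delta\le1$, let $r$ be large, and let $r^\delta\le n\le r$. Constants in this section may depend on $\delta$. Put $L=\log r$ and $k_0=\lceil2/\delta\rceil$, and choose:

- a prime $q$ with $2^{L^{1/3}}\le q\le2^{L^{1/3}+1}$;
- the largest integer $m$ with $(3k_0+2)^{3k_0+3}(6k_0q)^m\le r$;
- the largest integer $a\le m$ with $(3k_0+1)q^a\le n$.

Set $k=\lceil m/a\rceil$ and $d=\lceil\sqrt m\,\rceil$. We have $m\sim L^{2/3}$ and $a\ge(\delta-o(1))L^{2/3}$. Hence $k\le k_0$, and

$$q^{a+m}\ge nr\,2^{-O(L^{2/3})},\qquad q^d=2^{O(L^{2/3})}.\tag{3}$$

Let $G=\mathbb F_q^m$. Take $3ka$ vectors $(1,\xi,\dots,\xi^{m-1})$ with distinct $\xi\in\mathbb F_q$, divide them into groups of $a$, and let $V_1,\dots,V_{3k}$ be the spans of the groups. Since $(k-1)a<m\le ka$, any $k-1$ of these subspaces form a direct sum, and any $k$ of them span $G$. Put

$$X=\{v\in V_1\times\dots\times V_{3k}:\ v_1+\dots+v_{3k}=0\}.$$

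For uniform $v\in X$, any $2k$ coordinates are independent and uniform, because the remaining $k$ subspaces span $G$.

The items form classes $0,\dots,3k$, and each item has $m$ digits $e_0,\dots,e_{m-1}$. Class $i\ge1$ has one item for each vector of $V_i$, whose digits are the entries of that vector, read in $\{0,\dots,q-1\}$. Class 0 has one item for each digit vector in $\{0,q,\dots,(3k-1)q\}^m$. With $D=3k+2$ and $B=6kq$, an item of class $i$ has weight

$$DB^m(D^{D-1}+D^i)+\sum_{t=0}^{m-1}e_tB^t,$$

and the capacity is

$$c=DB^m\sum_{i=0}^{3k}(D^{D-1}+D^i)+(3k-1)q\sum_{t=0}^{m-1}B^t.$$

The weights are distinct and at most $c$, and $c<D^{D+1}B^m\le r$. The number of items is $3kq^a+(3k)^m\le(3k+1)q^a\le n$.

**Proposition 1** At most $3k+1$ items fit into the knapsack. An exact filling has one item from each class, and its items in classes $1,\dots,3k$ form an element of $X$. Every element of $X$ arises in this way. All this remains true if items may be repeated.

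**Proof** Every weight exceeds $D^DB^m$, so fewer than $D$ items fit. Their digit parts sum to less than $DB^m$. In an exact filling, the multiples of $DB^m$ must therefore agree with those in $c$. Comparing them in base $D$ shows that each class occurs once.

Each digit sum is now below $B$, so it equals $(3k-1)q$. Reduction modulo $q$ gives $\sum v_i=0$. Conversely, the digit sums of $v\in X$ lie in $\{0,q,\dots,(3k-1)q\}$, so an item of class 0 completes the filling. □

To construct no-instances, let $H=\mathbb F_q^d$ and $\varepsilon=q^{-d/(9k)}$. We expand functions on $H$ as $g(z)=\sum_{\chi\in H}\hat g(\chi)\omega^{\chi\cdot z}$, where $\omega$ is a primitive $q$th root of unity.

**Proposition 2** There are nonempty sets $A_1,\dots,A_{3k}\subseteq H$ and real functions $g_i$ on $H$ such that $0\notin A_1+\dots+A_{3k}$, the function $1+g_i$ vanishes outside $A_i$, and $|\hat g_i(\chi)|\le\varepsilon$ for every $\chi$.

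**Proof** For each $i$, draw $M=\lfloor q^{d/(3k)}/2\rfloor$ independent uniform points of $H$, and let $A_i$ be the set of points drawn. Let $1+g_i(z)$ be $q^d/M$ times the number of occurrences of $z$. The probability that $0\in\sum A_i$ is at most $M^{3k}q^{-d}\le1/8$.

We have $\hat g_i(0)=0$. Every other coefficient is the mean of $M$ independent variables of modulus 1 and expectation 0. By Hoeffding's inequality, some coefficient exceeds $\varepsilon$ in modulus with probability at most $12kq^d\exp(-M\varepsilon^2/4)=o(1)$. □

We use two families of instances, both containing all of class 0.

- For $v\in X$, the instance $y^v$ also contains the $3k$ items of $v$. It is a yes-instance.
- For a linear map $\varphi:G\to H$, the instance $y^\varphi$ also contains the items $u\in V_i$ with $\varphi(u)\in A_i$, for each $i\ge1$. It is a no-instance, since $\sum v_i=0$ implies $\sum\varphi(v_i)=0$.

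If class 0 is listed first, all these instances have the same break item and break solution. From now on $\varphi$ is uniformly random, and

$$\rho=126kd,\qquad K=q^{k(d+\rho)}=2^{O(L^{2/3})}.$$

**Definition 3** Let $J\subseteq\{1,\dots,3k\}$ with $|J|\le k$.

- A *term on $J$* is a choice $(v_i)_{i\in J}$ of one item from each class in $J$. The empty term is allowed.
- For $J\ne\emptyset$, a *slice on $J$* is the set of terms on $J$ satisfying an equation $\sum_{i\in J}\lambda_iv_i=u$, where $u\in G$ and all $\lambda_i\in\mathbb F_q$ are nonzero.
- A nonempty family of terms on $J$ is *spread on* $S\subseteq J$ if, for every nonzero $\lambda\in\mathbb F_q^S$, each value of $\sum_{i\in S}\lambda_iv_i$ is taken by at most a fraction $1/K$ of the family.
- The family is a *flower* if its members agree on some $I\subsetneq J$ and it is spread on $J\setminus I$. The common term on $I$ is its *core*.

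**Proposition 3** Consider slices on $J_1$ and $J_2$ with $|J_1\cup J_2|>k$. A uniform $v\in X$ satisfies both equations with probability at most $q^{-(a+m)}$.

**Proof** The coordinates in $J_1\cup J_2$ are independent. If both sets have fewer than $k$ elements, the equations determine all these coordinates. The probability is then at most $q^{-(k+1)a}\le q^{-(a+m)}$.

Otherwise, say $|J_1|=k$. The first equation holds with probability $q^{-m}$. Choose $i\in J_2\setminus J_1$. Given the other coordinates in $J_1\cup J_2$, at most one of the $q^a$ values of $v_i$ satisfies the second equation. □

**Proposition 4** A family of terms on $J\neq\emptyset$ that contains no flower is covered by at most $(qK)^k$ slices.

**Proof** Choose a maximal subfamily $\mathcal F$ with no two members in a common slice. The slices through its members cover the family, and each member lies in at most $q^k$ slices. It therefore suffices to find a flower when $|\mathcal F|>K^k$.

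Start with $I=\emptyset$. We maintain that $I\ne J$, that the members of $\mathcal F$ agree on $I$, and that $|\mathcal F|>K^{k-|I|}$. If $\mathcal F$ is not spread on $J\setminus I$, some form with nonempty support $S\subseteq J\setminus I$ takes one value on more than a fraction $1/K$ of $\mathcal F$. Keep only these members, and add $S$ to $I$.

The size bound is preserved, so at least two members remain. They share no slice, whence $S\ne J$ and $|S|\le k-1$. The direct sum property shows that the remaining members agree on $S$. As they are distinct, still $I\ne J$. Since $I$ grows at each step, the process ends with a flower. □

**Proposition 5** For any flower $\mathcal F$, the probability that $y^\varphi$ contains its core but none of its members is at most $2^kq^{-7m}$.

**Proof** For nonempty $S\subseteq J\setminus I$, put

$$Y_S(\varphi)=\frac1{|\mathcal F|}\sum_{v\in\mathcal F}\prod_{i\in S}g_i(\varphi(v_i)).$$

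Then $Y_S^\rho$ is an average over $\rho$ independent uniform members $v^1,\dots,v^\rho$ of $\mathcal F$. Fix these members, and let $\nu$ be the dimension of the space of linear relations among the $\rho|S|$ vectors $v^j_i$.

Expand each factor $g_i(\varphi(v_i^j))$ in characters $\chi_{ij}$. The expectation of $\omega^{\sum\chi_{ij}\cdot\varphi(v_i^j)}$ over $\varphi$ is 1 if each of the $d$ coordinates of $(\chi_{ij})$ is such a relation, and 0 otherwise. Exactly $q^{d\nu}$ choices of characters survive, so

$$\mathbb E_\varphi Y_S^\rho\le\varepsilon^\rho\,\mathbb E\,q^{d\nu}.$$

Now reveal the members one at a time. The vectors already seen span at most $q^{k(\rho-1)}$ points. The dimension $\nu$ can increase only if some nonzero form on $S$ maps the new member into this span. Since $\mathcal F$ is spread, this has conditional probability at most $q^{k\rho}/K=q^{-kd}$. The increase is at most $k$. Each step thus multiplies the expectation of $q^{d\nu}$ by at most 2, and $\mathbb E_\varphi Y_S^\rho\le(2\varepsilon)^\rho$. As $\rho$ is even,

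$$\Pr[\,|Y_S|>2\sqrt\varepsilon\,]\le\varepsilon^{\rho/2}=q^{-7d^2}\le q^{-7m}.$$

If $y^\varphi$ contains the core but no member, then $\prod_{i\in J\setminus I}(1+g_i(\varphi(v_i)))=0$ for every member. Averaging gives $1+\sum_{S\ne\emptyset}Y_S=0$. Since $2^{k+1}\sqrt\varepsilon<1$, some $|Y_S|$ exceeds $2\sqrt\varepsilon$. A union bound over $S$ completes the proof. □

**Theorem 1** Fix $0<\delta\le1$. For all sufficiently large $r$ and all $r^\delta\le n\le r$, there are at most $n$ distinct weights and a capacity with $w_j\le c<r$, such that every monotone recursion deciding SSP has at least

$$nr\,2^{-O((\log r)^{2/3})}$$

transitions. The bound holds even if the recursion need only be correct on the instances $y^v$ and $y^\varphi$.

**Proof** Put $\Lambda=(8qK)^k$, and suppose that a correct recursion has $N\le q^{a+m}/(2\Lambda^2)$ transitions. By (3), it suffices to derive a contradiction.

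Merge nested maxima, so that at most $2N+1$ maxima remain. There are then at most $3N+1\le q^{2m}$ states other than inputs and constants. Inputs of class 0 are treated as constants. The number of terms is $T\le8^kq^{ka}\le8^kq^{2m}$.

*Estimates.* An *estimate* is a real function $h$ on the terms that is nondecreasing under inclusion. Write $h[y]=\max\{h(t):t\subseteq y\}$. Call $h$ *closed* if, for every flower, its value on the core is at least its minimum over the members. We assign a closed estimate to each state.

A constant gets the constant estimate. The input $y_j$ gets $h(t)=1$ if $j\in t$, and $h(t)=0$ otherwise. This is closed, because an item common to all members of a flower lies in its core. In both cases $h[y]$ equals the value of the state.

For any other state, first apply its operation, term by term, to the estimates of its operands. Then, while some flower violates closedness, raise $h$ to the minimum over that flower on all terms that contain its core and have a smaller value. No new values are created, so there are at most $T^2$ such corrections. None of this depends on $v$ or $\varphi$.

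*No-instances.* Before the corrections, $h[y]$ is at most the operation applied to the values $h_i[y]$ of the operands. A correction changes $h[y]$ only if $y$ contains the core and no member of the flower used. By Proposition 5 and induction, outside an event of probability at most

$$q^{2m}\cdot T^2\cdot2^kq^{-7m}\le128^kq^{-m},\tag{4}$$

every state has value at least $h[y^\varphi]$ on the instance $y^\varphi$.

*Yes-instances.* Call a term *critical* for $h$ if all its proper subterms have smaller value. If $h$ is closed, its critical terms contain no flower, since a member of least value would not be critical. There are at most $8^k$ sets $J$. By Proposition 4, the nonempty critical terms are therefore covered by at most $\Lambda$ slices.

We show that for at least half of all $v\in X$, every state has value at most $h[y^v]$ on $y^v$. Maxima preserve this inequality, and so do corrections. Consider a transition $f$ whose operands satisfy it, with estimates $h_1,h_2$. Choose inclusion-minimal terms $t_1,t_2\subseteq y^v$ attaining $h_1[y^v]$ and $h_2[y^v]$. These terms are critical. If $|t_1\cup t_2|\le k$, their union is a term, and

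$$h[y^v]\ge h(t_1\cup t_2)\ge f(h_1[y^v],h_2[y^v]),$$

as required. Otherwise both terms are nonempty, and $v$ satisfies one of at most $\Lambda^2$ pairs of equations to which Proposition 3 applies. Over all transitions, this excludes at most a fraction $N\Lambda^2q^{-(a+m)}\le1/2$ of $X$.

*The contradiction.* The fraction of $v\in X$ in which some $k$ coordinates are linearly dependent is at most $8^kkq^{k-a}=o(1)$. Choose $v$ that has no such dependence and was not excluded. Since $y^v$ is accepted, the estimate of the last state has $h(t)\ge1$ for some term $t\subseteq y^v$.

The vectors of $t$ have independent uniform images under $\varphi$. Thus $t\subseteq y^\varphi$ with probability at least $q^{-kd}$, which exceeds (4). For some $\varphi$ the last state therefore has value at least 1 on the no-instance $y^\varphi$. □

## 4 0-1 Knapsack Problem with large capacity

We now turn to capacities much larger than $r$, where balancing improves on Bellman's bound. The argument treats pure recursions for KP and SSP together.

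**Definition 4** A *split* is a partition $J_1,J_2,J_3$ of the items, together with integers $u_1,u_2,u_3$. A filling $x$ *obeys* the split if $w(x\cap J_e)=u_e$ for $e=1,2,3$.

**Proposition 6** A pure recursion with $N$ transitions that solves KP or decides SSP yields a list of at most $2N$ splits with the following property. Let $x$ be an exact filling, let $x_0\subseteq x$, and let $2\le\ell\le|x_0|$. Then $x$ obeys a listed split for which the numbers $n_e=|x_0\cap J_e|$ satisfy

$$n_2\le n_1<\ell\le n_1+n_2.\tag{5}$$

**Proof** Associate a finite set of vectors with each state. The $j$th input gets the $j$th unit vector, and a constant gets the zero vector. A maximum gets the union of the sets of its operands, and a transition gets their Minkowski sum. Let $P$ be the set of the last state. We claim that $P\subseteq\{0,1\}^n$, that $P$ contains all exact fillings, and that $P$ lies on one side of the hyperplane $w\cdot x=c$.

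For KP, the recursion computes $\max_{x\in P}(p\cdot x+\kappa_x)$ for some constants $\kappa_x$. By scaling $p$ and using continuity, $\max_{x\in P}p\cdot x$ equals the optimum of (1) for all real $p\ge0$. Unit vectors $p$ show that $P\subseteq\{0,1\}^n$, and $p=w$ shows that $w\cdot x\le c$ on $P$. If $p$ is an exact filling, some member of $P$ must contain it, and hence equal it.

For SSP, disjointness gives $P\subseteq\{0,1\}^n$, and $y$ is accepted exactly when it contains a member of $P$. Each member thus contains an exact filling and has weight at least $c$. Each exact filling contains a member of $P$, and hence equals it. This proves the claim.

For a state $\alpha$, let $J_\alpha$ be the union of the supports of its vectors. Let $u_\alpha$ be their largest weight in the case of KP, and their smallest weight in the case of SSP.

An exact filling $x$ has a parse tree, which follows one operand at each maximum and both operands at each transition. Suppose that the vector $x'$ is derived at an occurrence of $\alpha$. Replacing $x'$ by any other vector of $\alpha$ gives a member of $P$. By the claim, $x-x'$ vanishes on $J_\alpha$, and $w(x')=u_\alpha$. In particular $x'=x\cap J_\alpha$. The same replacement shows that the operands $\alpha,\beta$ of a transition in the tree have disjoint sets $J_\alpha,J_\beta$.

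For each transition occurring in such a tree, list the split with $(J_1,u_1)=(J_\alpha,u_\alpha)$, $(J_2,u_2)=(J_\beta,u_\beta)$ and $u_3=c-u_1-u_2$. Also list the split with $\alpha$ and $\beta$ exchanged. Starting at the root, move to a child deriving at least $\ell$ items of $x_0$ for as long as possible. The walk stops at a transition, and one of its two splits satisfies (5). □

The next statement follows from a lemma of Linial and Radhakrishnan [19]. We include a proof.

**Proposition 7** Suppose that the zero sets of finitely many real affine functions $f_i$ cover $\{-1,1\}^s$. If $f_i$ depends on $\sigma_i$ variables, then $\sum_i1/(\sigma_i+1)\ge1/2$.

**Proof** Pass to a minimal cover, say of $t$ functions. It suffices to show that $\sigma_i\le2t-2$ for each of them.

By minimality, $F=\prod_{j\ne i}f_j$ is not identically zero on the cube, whereas $f_iF$ is. Let $F_0$ be the top homogeneous part of the multilinear polynomial representing $F$, and let $e\le t-1$ be its degree. Comparing terms of degree $e+1$ shows that the linear part of $f_i$ annihilates $F_0$ in $\mathbb R[z]/(z_1^2,\dots,z_s^2)$.

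Rescale the variables of this algebra so that the linear part becomes $\sum_{j\in S}z_j$, with $|S|=\sigma_i$. Let $U$ be multiplication by this sum. In the basis of monomials, $U^{\mathsf T}U-UU^{\mathsf T}$ is diagonal. Its entry at the monomial with support $I$ is $\sigma_i-2|I\cap S|$. Hence

$$0=\|UF_0\|^2\ge(\sigma_i-2e)\|F_0\|^2,$$

and $\sigma_i\le2e\le2t-2$. □

Let $C$ be a sufficiently large absolute constant, and let $n,r,s$ be integers with

$$2\le n\le r,\qquad C\log r\le s\le n/C.\tag{6}$$

The instance has $h=\lfloor n/2\rfloor$ *ordinary* items, with distinct weights in $(r/2,r]$, and $3s$ *fillers* of weight $r$. Put $\gamma=1/400$. Draw $\beta$ uniformly from $[s/h,2s/h]$. Given $\beta$, let $x_0$ contain each ordinary item independently with probability $\beta$. Note that $\beta\le1/2$.

**Proposition 8** The ordinary weights can be chosen so that, for every set $J$ of at least $\gamma h$ ordinary items and every integer $u$,

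$$\Pr[\,w(x_0\cap J)\equiv u \pmod r\mid\beta\,]=O(1/r)\quad\text{for every }\beta,\tag{7}$$

$$\Pr[\,w(x_0\cap J)=u\,]=O(1/(sr)).\tag{8}$$

**Proof** Write $\|\theta\|$ for the distance from $\theta$ to the nearest integer. For a large constant integer $Q$, let

$$\mathcal M=\{\theta\in\mathbb R/\mathbb Z:\ \|t\theta\|\le2Q^2/r\text{ for some }1\le t\le Q\}.$$

This is a union of $O(1)$ arcs of length $O(1/r)$. We first choose the weights so that, for each $\theta\notin\mathcal M$, fewer than $\gamma h/6$ of them satisfy $\|\theta w_j\|<1/Q$.

The Erdős–Turán inequality says that the fraction of a finite sequence $(\theta_j)$ lying in an arc differs from the length of the arc by

$$O\Big(Q^{-1}+\sum_{t=1}^Qt^{-1}\,\big|\operatorname{avg}_je^{2\pi it\theta_j}\big|\Big).$$

Round $\theta\notin\mathcal M$ to the nearest multiple $\theta'$ of $1/(Qr)$. Then $\|t\theta'\|\ge Q^2/r$ for $t\le Q$. For the sequence $\theta'w$, with $w$ running over the integers in $(r/2,r]$, each of these averages is a geometric sum of modulus at most $Q^{-2}$. Thus only a fraction $O(1/Q)$ of these $w$ satisfy $\|\theta'w\|<2/Q$, and they include all $w$ with $\|\theta w\|<1/Q$.

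A random set of $h$ distinct weights contains at least $\gamma h/6$ of them with probability at most $2^h\,O(1/Q)^{\gamma h/6}$. This is at most $2^{-h}$ for large $Q$. There are at most $Qr$ values of $\theta'$, so the required weights exist when $C$ is large.

Fix $\beta$ and a set $J$ of at least $\gamma h/3$ ordinary items. The characteristic function of $w(x_0\cap J)$ has modulus

$$\Phi(\theta)=\prod_{j\in J}|1-\beta+\beta e^{2\pi i\theta w_j}|\le\exp\Big(-4\beta\sum_{j\in J}\|\theta w_j\|^2\Big).$$

Outside $\mathcal M$ this is at most $\exp(-2\gamma s/(3Q^2))\le r^{-2}$. Only $O(1)$ of the points $t/r$ lie in $\mathcal M$, so Fourier inversion modulo $r$ gives (7).

By convexity, $\Phi(\theta)\le\operatorname{avg}_{j\in J}\exp(-\gamma s\|\theta w_j\|^2)$. An arc of $\mathcal M$ meets $O(1)$ periods of each summand, and each period contributes $O(1/(r\sqrt s))$ to its integral. Therefore

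$$\Pr[\,w(x_0\cap J)=u\mid\beta\,]\le\int_0^1\Phi(\theta)\,d\theta=O(1/(r\sqrt s)).\tag{9}$$

Now let $|J|\ge\gamma h$, and divide $J$ into two parts of size at least $\gamma h/3$. Put $\Delta=u-\beta w(J)$. If $w(x_0\cap J)=u$, the weight chosen in one part deviates from its conditional mean by at least $|\Delta|/2$. Its conditional variance is at most $2sr^2$. Chebyshev's inequality for that part and (9) for the other give

$$\Pr[\,w(x_0\cap J)=u\mid\beta\,]=O(1/(r\sqrt s))\cdot\min\{1,\,8sr^2/\Delta^2\}.$$

The last factor has integral $O(r\sqrt s)$ over $\Delta\in\mathbb R$. Since $\Delta$ is uniform on an interval of length at least $\gamma sr/2$, we obtain (8). □

**Theorem 2** Under (6), there are at most $n$ weights in $(r/2,r]$ and a capacity $c\in[sr,6sr]$ such that every pure recursion solving KP or deciding SSP has $\Omega(nc)$ transitions. In particular, $\Omega(n^2r)$ transitions are needed in the worst case whenever $n\le r$ and $n$ is at least a sufficiently large constant times $\log r$.

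**Proof** Take the weights of Proposition 8.

*A random cube of fillings.* Independently of $x_0$, order the fillers at random and draw $i$ uniformly from $\{1,\dots,s\}$. Group the first $2s$ fillers into $s$ consecutive pairs. The *cube* consists of the $2^s$ sets formed by $x_0$, one filler from each pair, and the next $i$ fillers. All these sets have the same weight

$$W=w(x_0)+r(s+i).$$

By Chebyshev's inequality, $s/2\le|x_0|\le4s$ with probability at least $1/2$, and in that case $sr\le W\le6sr$. We may therefore fix $c\in[sr,6sr]$ such that the event

$$E=\{\,W=c,\ s/2\le|x_0|\le4s\,\}$$

has probability at least $1/(12sr)$.

Take a pure recursion for this capacity, with $N$ transitions, and consider its list of splits. In each split, let $J_*$ be one of $J_1,J_3$ containing the smaller number of fillers, and let $u_*$ be its prescribed weight. Let $f\le3s/2$ be its number of fillers, and let $\sigma$ be the number of pairs having exactly one member in $J_*$. With $n_e=|x_0\cap J_e|$, define

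$$Z=\frac{n_2}{\sigma+1}$$

if $W=c$, both $n_1$ and $n_3$ are at least $s/32$, and some filling in the cube obeys the split. Otherwise put $Z=0$.

*All splits together.* Suppose that $E$ occurs, and let $\ell$ be an integer in $(s/16,s/8]$. By Proposition 6, every filling in the cube obeys a split satisfying (5). Such a split has $n_1\ge\ell/2\ge s/32$ and $n_3\ge s/2-2\ell\ge s/4$.

On the cube, the equation $w(x\cap J_*)=u_*$ is affine and involves $\sigma$ variables. Proposition 7 thus gives $\sum1/(\sigma+1)\ge1/2$, where the sum is over the splits that satisfy (5) and are obeyed somewhere in the cube. There are at least $s/32$ values of $\ell$, and a split satisfies (5) for at most $n_2$ of them. Hence $\sum Z\ge s/64$ on $E$, and

$$\sum_{\text{splits}}\mathbb EZ\ge\frac1{768r}.\tag{10}$$

*A single split.* We show that $\mathbb EZ=O(1/(hsr^2))$. Suppose first that $J_1$ or $J_3$ has fewer than $\gamma h$ ordinary items. Then $x_0$ contains at least $s/32$ of them with probability at most $(64e\gamma)^{s/32}\le2^{-s/32}$. Thus $\mathbb EZ\le h2^{-s/32}\le r^{-4}$, which suffices. We may assume that Proposition 8 applies to the ordinary items of both parts.

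If $Z\ne0$, the following four conditions hold.

1. The total weight is $W=c$. Given $x_0$ and the order of the fillers, this has probability at most $1/s$, by the choice of $i$.

2. The weight $w(x_0\cap J_*)$ is one of $u_*,u_*-r,\dots,u_*-fr$. By (8), this has probability $O((f+1)/(sr))$.

3. In the other of $J_1,J_3$, the weight of $x_0$ has a prescribed residue modulo $r$. By (7), this has probability $O(1/r)$ for every $\beta$.

4. The weight $S=w(x_0\cap J_2)$ satisfies $S\equiv u_2\pmod r$. Summing over the ordinary items $j\in J_2$, whose residues are distinct, we have for every $\beta$
$$\mathbb E[\,n_2\mathbf 1_{S\equiv u_2}\mid\beta\,]=\frac\beta{1-\beta}\sum_j\Pr[\,j\notin x_0,\ S\equiv u_2-w_j\mid\beta\,]\le\frac\beta{1-\beta}\le\frac{4s}h.$$

It remains to estimate $\sigma$. If $f\ge1$, a given pair has exactly one member in $J_*$ with probability

$$\eta=\frac{2f(3s-f)}{3s(3s-1)}\ge\frac f{3s}.$$

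Conditional on this, the same holds for another given pair with probability at most $\eta(1+O(1/s))$. Thus $\sigma$ has mean $s\eta\ge f/3$ and variance $O(s\eta)$. Chebyshev's inequality gives $\mathbb E[1/(\sigma+1)]=O(1/(f+1))$, which also holds for $f=0$.

The variable $\sigma$ depends only on the order of the fillers. Given $\beta$, the three parts of $x_0$ are independent. We apply the bounds in conditions 3 and 4 for each $\beta$, and then average condition 2 over $\beta$. This yields

$$\mathbb EZ=O\Big(\frac1{f+1}\cdot\frac1s\cdot\frac{f+1}{sr}\cdot\frac1r\cdot\frac sh\Big)=O\Big(\frac1{hsr^2}\Big).$$

There are at most $2N$ splits, so (10) gives $N=\Omega(hsr)=\Omega(nc)$. The last assertion follows by taking $s=\lfloor n/C\rfloor$. □

## 5 Other generalizations

We return to the instances of Section 3. By Proposition 1, their exact fillings take one item from each class, even when repetition is allowed. Theorem 1 therefore also holds for the multiple-choice, bounded and unbounded versions of SSP.

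For KP, one may sort the items by profit-to-weight ratio before laying out the recursion. This does not avoid the bound.

**Corollary 1** For the parameters of Theorem 1, a monotone recursion for KP needs $nr\,2^{-O((\log r)^{2/3})}$ transitions in the worst case. This holds even if it need only be correct for profits with one prescribed order of the ratios $p_j/w_j$, and hence with one prescribed break solution.

**Proof** Put $p_j=w_j+r+y_j$. If $w_i<w_j$, then $r/w_i>(r+1)/w_j$, so the order does not depend on $y$. By Proposition 1, the optimum reaches $c+(3k+1)(r+1)$ exactly when $y$ contains an exact filling. Forming the profits and testing this threshold takes at most $n+1$ further transitions. □

Approximation schemes are often derived from recursions by merging states. They meet the same obstacle.

**Corollary 2** For the parameters of Theorem 1, put $\epsilon=1/r$. Suppose that a monotone recursion returns a value in $[(1-\epsilon)z,z]$, where $z$ is the largest feasible weight of a subset of the items present. Then it needs $(n/\epsilon)^{1-o(1)}$ transitions in the worst case.

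**Proof** Since $c<r$, the returned value exceeds $c-1$ exactly on the yes-instances. □

Finally, the Boolean convolution of two vectors $y,y'$ of length $n$ has entries $\bigvee_{i+j=t}(y_i\wedge y'_j)$. This is the operation that merges two Subset-sum tables. Grinchuk and Sergeev [12] proved an almost quadratic monotone bound by counting OR gates. For AND gates, the best earlier bound known to us is Blum's $\Omega(n^{4/3})$ [6].

**Corollary 3** Every monotone Boolean circuit with gates of fan-in two that computes convolution of length $n$ has at least $n^22^{-O((\log n)^{2/3})}$ AND gates, regardless of its number of OR gates.

**Proof** Take $r=n$ and $\delta=1$ in Section 3. Then $a=m$, $k=1$ and $V_1=V_2=V_3=G$. Encode vectors of $G$ as integers in base $2q$. Sums of two encodings have no carries and are less than $(2q)^m\le n$.

Convolve the indicator vectors of the items present in classes 1 and 2. For each output position below $(2q)^m$, let $u\in G$ be its digit vector modulo $q$. Take the conjunction of that output with the input for the item $-u$ of class 3. The disjunction of these at most $n$ conjunctions accepts every $y^v$ and rejects every $y^\varphi$. Since OR gates are maxima, Theorem 1 applies. □

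## 6 Conclusion

For $r^\delta\le n\le r$, no oblivious recursion built from maxima and binary monotone operations improves the worst-case bound $O(nr)$ by a polynomial factor, even when the break solution is known in advance. For pure recursions, the worst-case cost is $\Theta(n^2r)$ throughout the range of Theorem 2. Pisinger's algorithm thus beats every pure Subset-sum recursion by a factor of order $n$ in the worst case.

Neither theorem restricts general algorithms, and those of [8, 15] show that some restriction is necessary. We have not proved the bound $n^2r$ for arbitrary monotone recursions. Their worst-case cost at large capacity lies between $(nr)^{1-o(1)}$ and $O(n^2r)$, and determining it remains open.
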